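\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{xspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\alg}{\texttt{DoE}\xspace}
\newcommand{\balg}{\texttt{DoE-bandit}\xspace}
\newcommand{\com}{\hat\mu_{\texttt{com}}}
\newcommand{\E}{\mathbb{E}}

\title{Cooperative Multi-agent Bandits: A Short Proof of Optimal Individual Regret with Constant Communication Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that face the same multi-armed bandit can divide the cost of exploration, provided they exchange enough information. Yang, Wang, Hajiesmaili, Zhang, Lui and Towsley (2023) showed that their fully distributed algorithm, \balg, has order-optimal group and individual regret with a number of messages that does not grow with the horizon. We give a one-page proof of their theorem. It rests on the observation that the errors caused by skipped communication sum to zero over the agents. Since one agent suffices to eliminate an arm, these errors drop out of the bound on the elimination time. A single one-sided Hoeffding inequality then yields both the regret and the communication bounds, with a smaller leading regret constant and a smaller failure term.
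\end{abstract}

\section{Introduction}

In distributed online learning, several machines collect samples for a common task. Pooling the samples speeds up learning but costs messages. The cooperative multi-armed bandit is a basic model of this trade-off: $M$ agents play the same $K$ arms for $T$ time slots. An algorithm is judged by the regret of the group, the regret of its worst agent, and the number of messages it sends.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|ll|}
\hline
 & \textbf{Original proof}~\cite{yang2023} & \textbf{This proof}\\ \hline
Lemmas & confidence interval (two cases); pull count & one deterministic lemma, no cases\\
Good event & two-sided intervals for adaptive estimates & one-sided bound on fixed sample sets\\
Protocol error & enters all three bounds & used only to protect the optimal arm\\
Leading regret constant & $8\rho^2$ & $(2\rho+\sqrt2\beta)^2/2<6\rho^2$\\
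Failure probability & $KM^2\tau^2\delta/2$ & at most $3(\tau+KM)\delta$\\ \hline
\end{tabular}
\caption{Two analyses of \balg with parameters $\alpha,\beta,\delta$. Here $\rho=(2\alpha+1)\beta$, $\tau=8\rho^2K\Delta^{-2}\log\delta^{-1}$, and $\Delta$ is the smallest reward gap.}
\label{tab:compare}
\end{table}

Among leader-follower algorithms, \texttt{DPE2}~\cite{wang2020optimal} has a communication cost independent of $T$, but its leader bears nearly all the regret. Among fully distributed algorithms, \texttt{UCB-TCOM}~\cite{wang2023} spreads the regret evenly using $O(KM\log\log T)$ messages. Yang et al.~\cite{yang2023} combined the two advantages: \balg has optimal individual regret and sends $O(KM\log\Delta^{-1})$ messages. Theirs is the closest work, and it contains the only proof of this theorem that we know.\footnote{A workshop version appeared in 2024. All our comparisons refer to the arXiv text, which is the one we have seen.} Later papers treat general graphs~\cite{barnea2025} and heterogeneous agents~\cite{zhang2025} with other algorithms.

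A related line of work runs successive elimination~\cite{evendar2006} in geometrically growing phases~\cite{auer2010}. Pooling the data after each phase gives few communication rounds, both in pure exploration~\cite{hillel2013} and in regret minimization with a server~\cite{wang2020distributed}. An expected number $O(\log\Delta^{-1})$ of batches also suffices for linear bandits~\cite{ren2024}. These analyses do not cover \balg, whose agents decide from their data whether to communicate and may eliminate arms at any time using estimates that disagree.

\subsection{Contributions}

We prove the three bounds of~\cite[Theorem~1]{yang2023} for \balg itself, for all $\alpha>0$ and $\beta>1$, including the explicit constants of the communication bound (Theorem~\ref{thm:main}). The only outside result we use is Hoeffding's inequality. Table~\ref{tab:compare} compares the two proofs. In two details, the estimator and the initial threshold, the pseudocode of~\cite{yang2023} differs from what its proof analyzes. We follow the proof, and show by example that the theorem fails otherwise.

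The simplification is to build no confidence interval for the agents' estimates. We concentrate only a difference of two ordinary sample means, which does not depend on the protocol. Read for each agent, this inequality shows that the optimal arm is kept. Averaged over the agents, it shows that every other arm is dropped by a fixed deadline. Regret and messages are both read off from that deadline.

Several ingredients are not ours. The plan of keeping the optimal arm and bounding the life of the others is classical~\cite{evendar2006,auer2010}. The comparison of each estimate with a fully synchronized one, and the count of geometrically spaced detection points, come from~\cite{yang2023}. That local drift estimates average to the global mean is the basic fact of geometric monitoring~\cite{sharfman2007}; the proof in~\cite{yang2023} uses only the consequence that the global mean lies between them. Our contribution is to use the exact average in the elimination argument, and to reduce the analysis to one inequality.

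\section{Problem Description}

There are $M$ agents and $K\ge2$ arms. Arm $i$ has a reward distribution on $[0,1]$ with mean $\mu(i)$. As in~\cite{yang2023}, there is one optimal arm $i^*$. Put $\Delta_i=\mu(i^*)-\mu(i)$ and $\Delta=\min_{i\ne i^*}\Delta_i$. In slot $t\le T$, agent $j$ pulls an arm $I_t^j$ and receives an independent reward. The regret of agent $j$, the group regret and the maximum individual regret are
\[
\E[R_T^j]=\E\sum_{t=1}^T\Delta_{I_t^j},\qquad
\E[R_T]=\sum_j\E[R_T^j],\qquad
\E[\bar R_T]=\max_j\E[R_T^j].
\]
Any two agents can exchange messages without delay or loss. The communication cost is the total number of messages.

We draw all rewards in advance, one infinite sequence for each agent and arm~\cite[Section~4.6]{lattimore2020}. Let $X_n^j(i)$ be the sum of the first $n$ rewards in the sequence of agent $j$ and arm $i$, and let $S_n(i)=\sum_jX_n^j(i)$. These sums are defined whether or not the pulls take place. We omit $i$ when the arm is fixed.

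\section{Algorithm}\label{sec:alg}

This section recalls the algorithm of~\cite{yang2023}. Its parameters are $\alpha>0$, $\beta>1$ and $0<\delta<1$. We write
\[
L=\log\delta^{-1},\qquad c_n=\sqrt{\frac{L}{2Mn}}\quad(c_0=\infty),\qquad \rho=(2\alpha+1)\beta .
\]
All agents pull the same arm in each slot, so each arm has a common \emph{count} $n$ of pulls per agent.

\subsection{Distributed Online Estimation (\alg)}

\paragraph{Detection points.}
The agents consider communicating about an arm whenever its threshold $G_n=\alpha\min\{1,c_n\}$ has fallen by a factor $\beta$ since the previous such occasion, starting from the value $\alpha$. These \emph{detection points} are therefore the deterministic counts
\begin{equation}\label{eq:grid}
s_1=\left\lceil\frac{\beta^2L}{2M}\right\rceil,\qquad s_{k+1}=\lceil\beta^2s_k\rceil .
\end{equation}
For $n\ge s_1$, let $s=s(n)$ be the largest detection point not exceeding $n$. By~\eqref{eq:grid},
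\begin{equation}\label{eq:lag}
\beta c_n>1\quad\text{if } n<s_1,\qquad\qquad n<\beta^2s\quad\text{if } n\ge s_1 .
\end{equation}

\paragraph{Communication policy.}
Let $m$ be the count at the arm's last communication round, and let $\com=S_m/(Mm)$ be the common mean. Both are initially $0$. At a detection point $s$, agent $j$ forms the auxiliary local estimate
\begin{equation}\label{eq:aux}
a^j=\frac{S_m+M(X_s^j-X_m^j)}{Ms}.
\end{equation}
If $|a^j-\com|>\alpha c_s$ for some $j$, the agents pool their sums. This sets $m=s$ and makes every $a^j$ equal to the new $\com$. From now on, $a^j$ denotes the value left by this step, so that always
\begin{equation}\label{eq:inv}
|a^j-\com|\le\alpha c_s\qquad\text{for all } j .
\end{equation}
The estimate of agent $j$ at a count $n\ge s_1$ is
\begin{equation}\label{eq:est}
\hat\mu_n^j=\frac{Ms\,a^j+X_n^j-X_s^j}{Ms+n-s},\qquad s=s(n),
\end{equation}
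as in~\cite[Appendix~A.2]{yang2023}. Before $s_1$ it is the agent's own sample mean (or $0$ if $n=0$). All estimates lie in $[0,1]$.

\subsection{From \alg to a Bandit Algorithm}

\balg runs \alg on each arm and keeps a common candidate set (Algorithm~\ref{alg:main}). Agent $j$ eliminates a candidate $i$ with count $n$ if some candidate $i'$ with count $n'$ satisfies
\begin{equation}\label{eq:elim}
\hat\mu_{n'}^j(i')-\hat\mu_n^j(i)>\rho\,(c_n+c_{n'}).
\end{equation}

\begin{algorithm}[h]
\caption{\balg~\cite{yang2023}}\label{alg:main}
\small
\begin{algorithmic}[1]
\State $\mathcal C\gets\{1,\dots,K\}$
\For{$t=1,\dots,T$}
\State All agents pull the next arm of $\mathcal C$ in round-robin order and update its count and their sums
\If{$|\mathcal C|>1$}
\State If the new count is a detection point, apply the communication policy to this arm
\State Remove from $\mathcal C$, and announce, each arm that some agent eliminates by~\eqref{eq:elim}
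\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The last remaining candidate is never removed. We call the $n$-th pass through the candidates \emph{sweep} $n$; during it, every candidate has count $n-1$ or $n$. Messages are charged as in~\cite{yang2023}: at most $3M$ per communication round and $M$ per eliminated arm, however many agents ask for it.

\section{Theoretical Results for Regret and Communication Cost}

\subsection{Main Results}

For $n\ge s_1$ and $s=s(n)$, define
\begin{equation}\label{eq:Z}
Z_n^j=\frac{S_s+X_n^j-X_s^j}{Ms+n-s}.
\end{equation}
This is the estimate that agent $j$ would hold had the agents communicated at $s$. It is the mean of a fixed set of independent rewards, of which there are at least $Mn/\beta^2$ by~\eqref{eq:lag}. The following deterministic lemma describes the effect of skipping communication.

\begin{lemma}\label{lem:zero}
While $|\mathcal C|>1$, every candidate with count $n\ge s_1$ satisfies
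\[
\sum_j\bigl(\hat\mu_n^j-Z_n^j\bigr)=0
\qquad\text{and}\qquad
\bigl|\hat\mu_n^j-Z_n^j\bigr|\le2\alpha\beta c_n\quad\text{for all } j .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $\beta>1$ and $0<\delta<1$. Put $\gamma=2\rho+\sqrt2\beta$, so that $\gamma^2<12\rho^2$, and
\[
N=\left\lceil\frac{\gamma^2L}{2M\Delta^2}\right\rceil,\qquad p=3KMN\delta .
\]
Then \balg has the following guarantees.

\noindent(i) (Group regret)
\[
\E[R_T]\le\sum_{i\ne i^*}\left(\frac{\gamma^2L}{2\Delta_i}+M\Delta_i\right)+MTp .
\]
(ii) (Maximum individual regret)
\[
\E[\bar R_T]\le\sum_{i\ne i^*}\left(\frac{\gamma^2L}{2M\Delta_i}+\Delta_i\right)+Tp .
\]
(iii) (Communication costs) The expected number of messages is at most
\[
\sum_{i\ne i^*}6M\log_\beta\frac{4\rho}{\Delta_i}+3MTp+M(K-1).
\]
Moreover, if $\delta\le1/2$, then $3p\le KM^2\tau^2\delta/2$, where $\tau=8\rho^2LK/\Delta^2$.
\end{theorem}

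The proofs are in Appendix~\ref{app:proofs}. In outline, except with probability $p$, the difference $Z^j(i^*)-Z^j(i)$ is never much below $\Delta_i$. The optimal arm must be kept by \emph{every} agent, and the error bound in Lemma~\ref{lem:zero} ensures this. A suboptimal arm need only be rejected by \emph{some} agent, so we may average over agents, and then the errors cancel.

\subsection{Discussion}

\paragraph{Recovering the original bounds.}
Theorem~1 of~\cite{yang2023} bounds the group regret by
\begin{equation}\label{eq:orig}
O\Biggl(\sum_{i\ne i^*}\frac{8\rho^2L}{\Delta_i}+\frac{KM^3\tau^2T\delta}{2}\Biggr),
\end{equation}
the individual regret by a $1/M$ fraction of this, and the messages by (iii) with $KM^3\tau^2T\delta/2$ in place of $3MTp$. Its proof takes $G_1=\alpha$, which means $L\ge2M$. In that range $M\Delta_i\le L/(2\Delta_i)$, so Theorem~\ref{thm:main} gives all three bounds, with constant $1$ in the $O(\cdot)$.

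For every $\delta\le1/2$ it gives the same three bounds with the term $M\sum_i\Delta_i$ added to~\eqref{eq:orig}. That term is the unavoidable cost of the first sweep. It also appears in the proof in~\cite{yang2023}, where it is absorbed into the $O(\cdot)$. Some restriction such as $\delta\le1/2$ is needed in this comparison, because~\eqref{eq:orig} tends to $0$ as $\delta\to1$.

\paragraph{Optimality.}
For a fixed instance and $\delta=T^{-2}$ we have $Tp\to0$. Each agent then has regret $O(M^{-1}\sum_{i\ne i^*}\Delta_i^{-1}\log T)$, and the agents send $O(KM\log(2/\Delta))$ messages in expectation.

\paragraph{Influence of $\alpha$.}
Setting $\alpha=0$ and keeping the grid~\eqref{eq:grid} amounts to pooling the data at every detection point. Lemma~\ref{lem:zero} is then trivial and the rest of the proof is unchanged. Thus on-demand communication adds only that lemma to the analysis of a fixed schedule.

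\paragraph{The initial threshold.}
The pseudocode of~\cite{yang2023} starts the threshold at $G_1$, which is our value $\alpha$ when $L\ge2M$. When $L<2M$ it gives $s_1=\lceil\beta^2\rceil$. Our proof needs only $\beta^2L/(2M)\le s_1\le\lceil\rho^2L/(2M)\rceil$, so it also covers that start whenever $(2\alpha+1)^2L\ge2M$. This includes the experiment of~\cite{yang2023} with $50$ agents. For much larger $M$, the theorem is false with that start (Appendix~\ref{app:start}).

\paragraph{The estimator.}
Equation~(2) of~\cite{yang2023} defines the estimate through a time $t_{\texttt{last}}$, which is described both as the last detection point and as the last communication round. The first meaning gives $Z_n^j$, for which Lemma~\ref{lem:zero} is trivial and our proof applies. The second gives an estimator for which the theorem is false (Appendix~\ref{app:est}). The proof in~\cite{yang2023} works with~\eqref{eq:est}, which every agent can compute.

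\section{Conclusions}

The guarantees of \balg follow from one identity about its estimates and one concentration inequality that does not involve the protocol. The argument applies to any estimator with values in $[0,1]$ that satisfies Lemma~\ref{lem:zero} and communicates only at detection points. It does rely on an elimination reaching all agents at once. It would be interesting to see whether averaging over agents also shortens the analysis on graphs with delays.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of the regret bounds.}
Let $\mathcal E$ be the event that
\begin{equation}\label{eq:good}
Z_n^j(i^*)-Z_{n'}^j(i)>\Delta_i-\beta\sqrt{c_n^2+c_{n'}^2}
\end{equation}
for all $i\ne i^*$, all $j$, and all integers $n,n'\in[s_1,N]$ with $|n-n'|\le1$.

By Hoeffding's inequality~\cite[Theorem~2]{hoeffding1963}, a sum of independent variables with ranges of lengths $r_1,r_2,\dots$ falls $\varepsilon$ or more below its mean with probability at most $\exp(-2\varepsilon^2/\sum_l r_l^2)$. The left side of~\eqref{eq:good} is such a sum, with mean $\Delta_i$. For $\varepsilon=\beta(c_n^2+c_{n'}^2)^{1/2}$ it has
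\[
\sum_l r_l^2\le\frac{\beta^2}{Mn}+\frac{\beta^2}{Mn'}=\frac{2\varepsilon^2}{L}.
\]
So each of the at most $3KMN$ inequalities fails with probability at most $\delta$, and $\Pr(\mathcal E^c)\le p$. On $\mathcal E$ we draw two conclusions.

\emph{No agent eliminates $i^*$ in the first $N$ sweeps.} Let $i^*$ and another candidate $i$ have counts $n$ and $n'$. If either count is below $s_1$, the right side of~\eqref{eq:elim} exceeds $1$ by~\eqref{eq:lag}, so the test fails. Otherwise~\eqref{eq:good} and the error bound of Lemma~\ref{lem:zero} give
\[
\hat\mu_{n'}^j(i)-\hat\mu_n^j(i^*)<(\beta+2\alpha\beta)(c_n+c_{n'})=\rho\,(c_n+c_{n'}).
\]

\emph{No arm $i\ne i^*$ survives sweep $N_i:=\lceil\gamma^2L/(2M\Delta_i^2)\rceil$.} Put $n=N_i$, so that $s_1\le n\le N$ and $\gamma c_n\le\Delta_i$. Suppose $i$ is still a candidate when both $i$ and $i^*$ reach count $n$. Since the errors in Lemma~\ref{lem:zero} sum to zero, averaging~\eqref{eq:good} over the agents gives
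\[
\frac1M\sum_j\bigl(\hat\mu_n^j(i^*)-\hat\mu_n^j(i)\bigr)>\Delta_i-\sqrt2\beta c_n\ge2\rho c_n .
\]
Hence some agent eliminates $i$ in that slot.

Thus on $\mathcal E$ each agent pulls arm $i\ne i^*$ at most $N_i$ times, and only $i^*$ remains after sweep $N$. Off $\mathcal E$ an agent's regret is at most $T$. So $\E[R_T^j]\le\sum_{i\ne i^*}\Delta_iN_i+Tp$ for every $j$, which gives (i) and (ii).

\paragraph{Proof of the communication bound.}
If $s_k\le N_i$, then~\eqref{eq:grid} gives
\[
\beta^{2(k-1)}s_1\le N_i\le\left(\frac{\gamma^2}{\beta^2\Delta_i^2}+1\right)s_1\le\frac{16\rho^2}{\beta^2\Delta_i^2}\,s_1,
\qquad\text{so}\qquad k\le\ell_i:=\log_\beta\frac{4\rho}{\Delta_i}.
\]
On $\mathcal E$, arm $i\ne i^*$ therefore causes at most $\ell_i$ communication rounds. Arm $i^*$ causes at most $\max_{i\ne i^*}\ell_i$, because communication stops after sweep $N=\max_{i\ne i^*}N_i$. This makes at most $2\sum_{i\ne i^*}\ell_i$ rounds. Off $\mathcal E$ there are at most $T$ rounds. Each round costs at most $3M$ messages, and the eliminations cost at most $M(K-1)$ in all. This gives (iii).

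Finally, if $\delta\le1/2$, then $\tau\ge16\log2>9$ and $N\le3\tau/(4KM)+1\le\tau/2$. Hence $3p\le9KM\tau\delta/2\le KM^2\tau^2\delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:zero}}

By~\eqref{eq:aux}, the average of the $a^j$ is $\bar a=S_s/(Ms)$. Subtracting~\eqref{eq:Z} from~\eqref{eq:est} gives
\[
\hat\mu_n^j-Z_n^j=\frac{Ms}{Ms+n-s}\,(a^j-\bar a),
\]
and these terms sum to zero. By~\eqref{eq:inv}, the $a^j$ and hence $\bar a$ lie in one interval of length $2\alpha c_s$. By~\eqref{eq:lag}, $c_s\le\beta c_n$. \qed

\section{Two Examples}

These examples are not part of the proof. They show that the two conventions we took from the analysis in~\cite{yang2023} are needed. Both use $K=2$, $\alpha=1$ and $\beta=2$, so that $\rho=6$.

\subsection{The Initial Threshold}\label{app:start}

Let $M$ be large, $L=\sqrt M$ and $T=M^2$. Arm~1 is Bernoulli with mean $1-1/M$, and arm~2 always pays $1-2/M$. If the threshold starts at $G_1$, then $s_1=4$, so after the first sweep every estimate is a single reward. The margin $2\rho c_1=\Theta(M^{-1/4})$ lies strictly between $2/M$ and $1-2/M$. Hence nobody eliminates arm~2 at that time. With probability at least $1-1/e$, some agent has seen a $0$ and eliminates arm~1. The individual regret is therefore $\Omega(M)$, whereas the bound would be $O(\sqrt M)$.

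\subsection{The Estimator}\label{app:est}

Replace~\eqref{eq:est} by $(S_m+X_n^j-X_m^j)/(Mm+n-m)$. Let $M=5000$, $L=2Mu$ and $T=\lceil e^{Mu}\rceil$, where $u$ is a large integer. Then $c_n=\sqrt{u/n}$ and $s_k=4^ku$, and the threshold at $s_k$ is $2^{-k}$. Arm~1 always pays $1/16$, and arm~2 is Bernoulli with mean $1/32$.

By the law of large numbers, with probability at least $1/2$ every agent's own mean for arm~2 is at most $1/16$ at $s_1,\dots,s_4$. Then arm~2 causes no communication before count $1024u$, and its estimates are these local means. Independently, with probability $32^{-644u}\ge T^{-1/2}$, rewards $256u+1,\dots,900u$ of agent~1 on arm~2 all equal $1$.

Suppose both events occur. Through sweep $900u$ the margin in~\eqref{eq:elim} is at least $2/5$, so arm~2 survives. At the end of that sweep the margin is exactly $2/5<644/900-1/16$, so agent~1 eliminates arm~1 unless it is already gone. The individual regret is therefore $\Omega(\sqrt T)$, whereas the bound would be $O(\log T)$.

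\end{document}
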